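# Matching Correlated Graphs without Trusting the Model: Honest Versions of the $k$-core Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-core estimator matches correlated inhomogeneous random graphs without a single error, provided that all edge probabilities are small. We ask what it costs to keep this guarantee when nothing is assumed about the parent graph. Call an estimator *honest* at level $\delta$ if, for every parent graph, it outputs a wrong pair with probability at most $\delta$. We make the $k$-core estimator honest by adding checks on the observed graphs, and we prove matching converses. For exact recovery we find the sharp threshold for sparse Erdős–Rényi parents; it is the classical one when $\delta=n^{-o(1)}$. For partial recovery a new threshold appears. With subsampling probability $s$, a vertex needs expected intersection degree $\log(1/\delta)/\kappa$, where $\kappa=\log(3-2s)+\frac2s\log\frac1{1-s}$. This is sharp for stochastic block models, Chung–Lu graphs and noisy random geometric graphs. If honesty is also required under arbitrary symmetric noise, the constant becomes $\kappa=\log3$.

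## I. Introduction

The limits of matching correlated Erdős–Rényi graphs are now well understood, for both exact and partial recovery [2]–[5]. Rácz and Sridhar [1] showed that one procedure, the $k$-core estimator of [6], also handles general inhomogeneous random graphs. It needs no knowledge of the edge probabilities, and with high probability every pair that it outputs is correct. The second property matters when the matching is used in a later task [7].

This guarantee assumes a parent graph with independent edges whose probabilities are polynomially smaller than $n^{-1/2}$. Two vertices with the same neighborhood in the parent can already make it fail. It is therefore natural to ask for an estimator that is *correct for every parent graph*, abstaining where it must, and that still matches as much as possible when the random model holds.

### A. Contributions

We construct such estimators and show that their thresholds are optimal.

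First, we replace the assumption on the parent by a property of the data. If neither observed graph is nearly symmetric, then the $k$-core estimator can be trusted. For every parent graph, the probability that this check passes and $d$ or more errors occur is at most $e^{-kd/20}$ (Theorem 1). Further local checks give two estimators that are honest at any prescribed level $\delta$, for every $n$ (Theorem 2).

We then determine the price of honesty. For exact recovery we find the sharp threshold at every level $\delta=n^{-\gamma}$ (Theorem 3). In particular, exact recovery under the degree condition of [1] can be made honest at no cost.

For partial recovery we find a sharp threshold for each vertex, at expected degree $\log(1/\delta)/\kappa$ (Theorem 4), and apply it to the three models of [1]. One consequence is that at bounded degree no estimator that is honest at a level $\delta\to0$ matches a positive fraction of the vertices. Thus error-free partial recovery at bounded degree, as in [1], necessarily relies on the model.

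### B. Related work

The closest work is that of Vassaux [8]. For general correlated graphs, he shows that errors are controlled by the *self-overlap* of the correctly aligned union graph. His estimator takes a bound on this unobserved quantity as input, and it may make $o(n)$ errors. We use the same observation, that a wrong matching is a near-symmetry of the union. We then show that such a symmetry is visible in the observed graphs. This removes the assumed bound and gives finite-sample guarantees with no errors.

Efficient error-free algorithms are known for Erdős–Rényi parents [9], [10]. Le et al. [11] validate a matching using a sample of verified pairs, and Fishkind et al. [12] propose a conjectural diagnostic based on alignment strength. We use no verified pairs. We know of no earlier thresholds for matching under a guarantee that is uniform over parent graphs.

Several tools come from elsewhere. Our notion of rigidity is a variant of robust asymmetry [13], and the word "honest" comes from the theory of confidence sets [14]. Theorem 1 is a symmetrization argument in the spirit of [15]. Theorem 2 uses products of e-values [16].

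### C. Outline

Section II defines the models, and Section III states the results. Section IV contains the main proofs, and Section V lists open questions. Two auxiliary lemmas and a corollary are proved in the appendices.

### D. Notation

All graphs have vertex set $[n]$. We identify a graph $G$ with its edge set and write $G_{ij}$ for its edge indicators. A *matching* $(M,\mu)$ is an injection $\mu:M\to[n]$ with $M\subseteq[n]$. The graph $G_1\wedge_\mu G_2$ on $M$ consists of the edges $ij\in G_1$ with $\mu(i)\mu(j)\in G_2$. If its minimum degree is at least $k$, then $\mu$ is a *$k$-core matching*. The *$k$-core estimator* is a $k$-core matching with $|M|$ as large as possible. We write $\mathrm{core}_k(G)$ for the largest vertex set inducing minimum degree at least $k$. Logarithms are natural, and "whp" means with probability $1-o(1)$.

## II. Correlated graphs with an arbitrary parent

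Let $(A,B)$ be a pair of random graphs and let $\pi_*$ be an independent uniform permutation. We observe $G_1=A$ and $G_2=\pi_*(B)$. An *estimator*, possibly randomized, returns a matching $(M,\mu)$, possibly empty. An *error* is a vertex $v\in M$ with $\mu(v)\ne\pi_*(v)$. We write $U=A\cup B$.

In the model $\mathrm{CG}(\mathbf p,s)$ of [1], a parent graph contains each pair $ij$ independently with probability $p_{ij}$. Then $A$ and $B$ each keep every parent edge independently with probability $s$. We set $p_{ii}=0$ and write
$$\lambda_v=s^2\sum_jp_{vj},\qquad \lambda_{\min}=\min_v\lambda_v,\qquad p_{\max}=\max_{i,j}p_{ij}.$$

We require correctness on a larger class.

**Definition 1.** Let $t\in(0,1/2]$. Fix any graph $U$ and numbers $t_e\in[0,t]$. Independently, put each $e\in U$ in $A$ only with probability $t_e$, in $B$ only with probability $t_e$, and in both otherwise. A law of $(A,B)$ is *$t$-symmetric* if it is a mixture of laws of this form.

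**Example 1 (arbitrary parent).** Subsampling any fixed or random parent with probability $s\in(0,1)$ gives a $t_s$-symmetric law, where
$$t_s=\frac{1-s}{2-s}.$$
This includes $\mathrm{CG}(\mathbf p,s)$ for every $\mathbf p$.

**Example 2 (arbitrary parent and noise).** Take two independent noisy copies of any parent, with independent insertions and deletions. The rates may depend on the pair, but are the same for both copies. The resulting law is $1/2$-symmetric.

**Definition 2.** An estimator is *$(\delta,t)$-honest* if, under every $t$-symmetric law, it makes at least one error with probability at most $\delta$.

The empty estimator is honest. The question is how much an honest estimator can match under $\mathrm{CG}(\mathbf p,s)$.

## III. Results: honest matching via the $k$-core estimator

### A. Correctness for every parent

For a graph $G$ and a matching $(M,\sigma)$, let
$$W(\sigma)=\{i\in M:\sigma(i)\neq i\},\qquad F(G,\sigma)=\{e\in G: e\subseteq M,\ \sigma(e)\in G,\ \sigma(e)\ne e\}.$$

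**Definition 3.** A graph $G$ is *$L$-rigid* if $|F(G,\sigma)|\le L|W(\sigma)|$ for every matching $\sigma$.

Rigidity is invariant under relabeling and passes to subgraphs. In an $L$-rigid graph, distinct vertices $x,y$ have at most $L$ common neighbors: map $x$ to $y$ and fix every vertex outside $\{x,y\}$.

**Theorem 1.** *Let $L\ge1$, $k\ge100L$ and $d\ge1$. Under every $1/2$-symmetric law,*
$$\mathbb P\big(G_1,G_2\text{ are }L\text{-rigid and some }k\text{-core matching has at least }d\text{ errors}\big)\le e^{-kd/20}.$$

In the setting of [1], the rigidity check passes whp. The next lemma is proved in Appendix A.

**Lemma 1.** *Consider $\mathrm{CG}(\mathbf p,s)$ with $p_{\max}\le n^{-\alpha+o(1)}$, where $\alpha>1/2$. If $L>6/(2\alpha-1)$ is fixed, then $U$ is $L$-rigid whp. Moreover, for any $L$, if $U$ is $L$-rigid and $k>2L+1$, then the $k$-core estimator is the restriction of $\pi_*$ to $\mathrm{core}_k(A\cap B)$.*

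Optimal constants require local checks as well. Given $\delta\in(0,1)$ and $t\in(0,1/2]$, set
$$\ell=\log(1/\delta),\qquad L=\big\lceil\sqrt{\log(2/\delta)}\big\rceil,\qquad k=100L,\qquad T=\ell+5k\log(k/t).\tag{1}$$
For fixed $t$ we have $T=(1+o(1))\ell$ as $\delta\to0$. Let $(M,\mu)$ be the $k$-core estimator, and define
$$c(x,y)=|\{j\in M: xj\in G_1,\ y\mu(j)\in G_2\}|.$$
A vertex $v\in M$ is *unrivaled* if both of the following hold:

- All $G_1$-neighbors of $v$ lie in $M$, and all $G_2$-neighbors of $\mu(v)$ lie in $\mu(M)$.
- We have $c(v,y)\le L$ for all $y\neq\mu(v)$, and $c(x,\mu(v))\le L$ for all $x\ne v$.

Put $c_v=c(v,\mu(v))$ and $h_v=\deg_{G_1}(v)+\deg_{G_2}(\mu(v))-2c_v$, and define the scores
$$I(v)=c_v\log\frac{1-t^2}{t^2}+h_v\log\frac{1-t}{t},\qquad J(v)=c_v\log\frac1{2t^2}+h_v\log\frac1{2t}.\tag{2}$$

**Definition 4.** The following two estimators return the empty matching unless $G_1$ and $G_2$ are both $L$-rigid. If they are, then:

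- $\widehat\mu_{\rm par}$ is the restriction of $\mu$ to the unrivaled vertices with $I(v)\ge T$.
- $\widehat\mu_{\rm ex}$ equals $\mu$ if $M=[n]$ and every vertex is unrivaled with $J(v)\ge T/2$. Otherwise it is empty.

Their only parameters are $\delta$ and $t$.

**Theorem 2.** *For all $n$, $\delta$ and $t$, both $\widehat\mu_{\rm par}$ and $\widehat\mu_{\rm ex}$ are $(\delta,t)$-honest. This remains true if $\mu$ is replaced by any $k$-core matching, chosen in any way.*

### B. Exact graph matching

For the rest of this section, $s\in(0,1)$, $t\in[t_s,1/2]$, $\alpha>1/2$ and $\epsilon\in(0,1)$ are fixed, and $\delta=\delta_n\to0$. Performance is measured under $\mathrm{CG}(\mathbf p,s)$ with $p_{\max}\le n^{-\alpha+o(1)}$. In the converses, the estimator may depend on $\mathbf p$ and $s$.

**Theorem 3.** *Let $\delta=n^{-\gamma+o(1)}$ with $\gamma\ge0$, and define*
$$\psi(\theta)=1-(2t^2)^\theta+\frac{2(1-s)}s\big(1-(2t)^\theta\big),\qquad C_*=\max\Big\{1,\ \inf_{\theta>0}\frac{1+\gamma\theta/2}{\psi(\theta)}\Big\}.$$

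*(a) If $\lambda_{\min}\ge(1+\epsilon)C_*\log n$, then $\widehat\mu_{\rm ex}=\pi_*$ whp.*

*(b) If $p_{ij}=p$ for all $i\ne j$ and $nps^2\le(1-\epsilon)C_*\log n$, then every $(\delta,t)$-honest estimator equals $\pi_*$ with probability $o(1)$.*

For $\gamma=0$ we have $C_*=1$, which is the degree condition of [1]. Even polynomially small levels can be free. For $s=1/2$ and $t=t_s$, we have $\psi(2)=167/81>2$, so $C_*=1$ at $\delta=1/n$. In contrast, honesty under arbitrary noise ($t=1/2$) at the same level requires $C_*\approx2.66$.

### C. Partial graph matching

Define
$$\kappa=\log\frac{1-t^2}{t^2}+\frac{2(1-s)}{s}\log\frac{1-t}t.$$
For the two examples of Section II, this gives
$$\kappa=\log(3-2s)+\frac2s\log\frac1{1-s}\quad(t=t_s),\qquad\qquad\kappa=\log3\quad(t=1/2).$$

**Theorem 4.** *(a) Suppose that $\lambda_{\min}/\sqrt\ell\to\infty$. Then whp $\widehat\mu_{\rm par}$ makes no error and matches all but $o(n)$ of the vertices $v$ with $\kappa\lambda_v\ge(1+\epsilon)\ell$.*

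*(b) Let $\eta_n\to0$. Suppose that $\kappa\lambda_v\le(1-\epsilon)\ell$ and that*
$$\text{at least }1/\delta\text{ vertices }u\ne v\text{ satisfy }\sum_j|p_{uj}-p_{vj}|\le\eta_n.\tag{3}$$
*Then every $(\delta,t)$-honest estimator matches $v$ with probability $o(1)$, uniformly in $v$.*

For Erdős–Rényi parents and $\delta\ge1/(n-1)$, the fraction that can be matched honestly thus jumps from $0$ to $1$ at $nps^2=\log(1/\delta)/\kappa$. If $nps^2$ is bounded, it is $o(1)$ however slowly $\delta$ tends to zero. At large constant degree, Theorem 1 can still guarantee an exponential tail for the *number* of errors.

Condition (3) is mild, as the following corollary shows. It is proved in Appendix B.

**Corollary 1.** *Let $\delta=n^{-o(1)}$, and let $\mathbf p$ be one of the following:*

1. *a stochastic block model with a bounded number of communities;*
2. *a Chung–Lu model, $p_{ij}=w_iw_j/\sum_mw_m$, with $\max_i w_i^2\le\sum_mw_m$;*
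3. *a noisy geometric model, $p_{ij}=p\mathbf 1(\|x_i-x_j\|\le r)$, with expected degree at least $1$ and i.i.d. uniform points on a sphere of fixed dimension.*

*Then whp any $(\delta,t)$-honest estimator matches only $o(n)$ of the vertices with $\kappa\lambda_v\le(1-\epsilon)\ell$.*

**Remark 1.** When $t=t_s$, the converses use honesty only for fixed parent graphs subsampled at the true rate $s$. The thresholds are therefore also sharp for honesty over $\{\mathrm{CG}(\mathbf p,s):\mathbf p\text{ arbitrary}\}$.

**Remark 2.** Here is the intuition for the constant $\log 3$. Let $t_e=1/2$, and let $u$ and $v$ have many common neighbors $j$ in $U$. The edges $uj,vj$ have four equally likely placements. Two of them show a common neighbor within one observed graph. A third supports the false pair $(v,\pi_*(u))$, and the fourth supports $(u,\pi_*(v))$. The probability of seeing the third placement $c$ times before either of the first two is $3^{-c}$.

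## IV. Proofs: honesty and its price

### A. Wrong matchings leave visible symmetries

In this subsection and the next we bound events involving *all* $k$-core matchings, so we may take $\pi_*$ to be the identity. We condition on $U$ and $(t_e)$.

Give color 1 to the edges of $A\setminus B$, color 2 to those of $B\setminus A$, and a fair random color to those of $A\cap B$. The colors are independent and uniform. Edges of color 1 lie in $A$, and edges of color 2 lie in $B$.

Let $\mu$ be a $k$-core matching. Each $v\in W(\mu)$ lies in at least $k$ edges $e\in A$ with $\mu(e)\in B$. At most one of them, namely $v\mu(v)$, satisfies $\mu(e)=e$. Hence
$$|F(U,\mu)|\ge\tfrac{k-1}2|W(\mu)|.\tag{4}$$

*Proof of Theorem 1.* If no matching with $|W|\ge d$ satisfies (4), then the event is impossible. Otherwise fix one such matching $\sigma$, and put $m=|W(\sigma)|$. Since $\sigma$ depends only on $U$, no union bound is needed.

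Form a digraph whose nodes are the edges of $U$, with an arc $e\to\sigma(e)$ for each $e\in F(U,\sigma)$. It is a disjoint union of directed paths and of directed cycles of length at least two. Delete one arc from each cycle. At least $(k-1)m/4$ arcs remain, and they form a forest. They are therefore monochromatic independently, each with probability $1/2$.

Each monochromatic arc gives an element of $F(A,\sigma)$ or $F(B,\sigma)$. If both graphs are $L$-rigid, there are at most $2Lm$ such arcs. For $X\sim\mathrm{Bin}(N,1/2)$ we have $\mathbb E\,2^{-X}=(3/4)^N$. By Markov's inequality, the probability is at most
$$2^{2Lm}(3/4)^{(k-1)m/4}\le e^{-km/20}\le e^{-kd/20}.\qquad\blacksquare$$

Call two distinct vertices *close* if they have at least $k/2$ common neighbors in $U$. Let $K$ be the set of vertices that belong to a close pair. This set is determined by $U$.

**Lemma 2.** *If $k\ge100L$ and $|K|\ge k$, then $A$ and $B$ are both $L$-rigid with probability at most $e^{-k^2/40}$.*

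*Proof.* The graph of close pairs contains a forest with $m\ge k/2$ edges. For a vertex $j$, let $N_j$ count the forest edges $xy$ with $xj,yj\in U$. Let $S_j$ count those for which $xj$ and $yj$ have the same color. Then $S_j\sim\mathrm{Bin}(N_j,1/2)$ and $\sum_jN_j\ge km/2$.

We use Finner's inequality [17]: if $f_j\ge0$ are functions of independent variables and each variable affects at most two of them, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$. Each color affects at most two of the $S_j$, so
$$\mathbb E\,2^{-\sum_jS_j/2}\le(3/4)^{km/4}.$$
Rigidity bounds the number of common neighbors in each graph, and so forces $\sum_jS_j\le2Lm$. This has probability at most $2^{Lm}(3/4)^{km/4}\le e^{-km/20}\le e^{-k^2/40}$. ∎

### B. Honesty

*Proof of Theorem 2.* By (1), $e^{-k^2/40}\le\delta/2$. By Lemma 2 we may assume that $|K|<k$. By Theorem 1 with $d=k/2$, it then suffices to bound by $\delta/2$ the probability that an error is output while $|W(\mu)|<k/2$.

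In that case each $v\in W(\mu)$ has more than $k/2$ correctly matched neighbors in $A\wedge_\mu B$. So $v$ and $\mu(v)$ are close. It follows that $W(\mu)\cup\mu(W(\mu))\subseteq K$, and therefore
$$\mu(j)=j\quad\text{for all }j\in(M\cup\mu(M))\setminus K.\tag{5}$$

For $S\subseteq K$, call a vertex $j\notin K$ *bad* if it has an edge to $S$ in $A\cap B$, or two edges to $S$ in $A$, or two edges to $S$ in $B$. For each estimator we define at most $k^3$ families $(X_j)_{j\notin K}$. Each family consists of independent nonnegative variables with mean at most $1$. We show that an error forces some family to satisfy
$$|\{j:X_j=0\}|\le k,\qquad\sum_{j:X_j>0}\log X_j\ge T-5k\log(1/t)=\ell+5k\log k.\tag{6}$$

*The partial estimator.* For distinct $v,u\in K$, take $S=\{u,v\}$. Set $X_j=0$ if $j$ is bad. Otherwise set
$$X_j=1,\quad\frac{1-t}t,\quad\frac{1-t^2}{t^2}\qquad\text{according as}\qquad A_{vj}+B_{uj}=0,\ 1,\ 2.$$
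If $j$ has no $U$-neighbor in $S$, then $X_j=1$. If it has one, then $\mathbb EX_j\le t(1+\frac{1-t}t)=1$. If it has two, then only two placements are not bad, and $\mathbb EX_j\le t^2(1+\frac{1-t^2}{t^2})=1$.

Suppose that the wrong pair $(v,u)$ is output. Since $v$ is unrivaled, (5) shows that every $j\notin K$ with $vj\in A\cap B$ is counted in $c(v,v)\le L$. Likewise, every $j\notin K$ with $uj\in A\cap B$ is counted in $c(u,u)\le L$. Rigidity allows at most $2L$ further bad vertices. So there are at most $4L$ in all.

Next, write
$$I(v)=\sum_j\Big[(A_{vj}+B_{uj})\log\frac{1-t}t+A_{vj}B_{u\mu(j)}\log\frac{1+t}{1-t}\Big],$$
where the product is read as $0$ for $j\notin M$. Each term is at most $2\log(1/t)$. By (5), the $j$th term equals $\log X_j$ if $j\notin K$ is not bad. At most $k+4L$ terms remain, so (6) holds.

*The exact estimator.* For $v_0,v_1,v_2\in K$ with $v_0\ne v_1$ and $v_1\ne v_2$, take $S=\{v_0,v_1,v_2\}$. Let $r_j$ be the number of $U$-neighbors of $j$ in $S$. If $r_j=3$, then $j$ is always bad. Set $X_j=0$ if $j$ is bad, and otherwise set
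$$X_j=1,\quad\frac1{2t},\quad\frac1{2t^2}\qquad\text{according as}\qquad r_j=0,\ 1,\ 2.$$
In these three cases, $j$ is not bad with probability at most $1$, $2t$ and $2t^2$. So $\mathbb EX_j\le1$.

Suppose that a wrong permutation $\mu$ is output. Choose $v_0\in W(\mu)$, $v_1=\mu(v_0)$ and $v_2=\mu(v_1)$. As above, at most $3L+6L$ vertices are bad. We have
$$J(v_0)+J(v_1)=\sum_j\sum_{i=0}^1\Big[(A_{v_ij}+B_{v_{i+1}j})\log\frac1{2t}+A_{v_ij}B_{v_{i+1}\mu(j)}\log2\Big].$$
Each $j$ contributes at most $4\log(1/t)$. If $j\notin K$ is not bad, then its coefficient of $\log\frac1{2t}$ is at most $r_j$, and its coefficient of $\log2$ is at most $\mathbf 1(r_j=2)$. It therefore contributes at most $\log X_j$. Since $4(k+9L)\le5k$, (6) holds.

*Bounding the probability of (6).* Let $X_j'=\frac1k+(1-\frac1k)X_j$, so that $\mathbb E\prod_jX'_j\le1$. We have $X_j'\ge1/k$, and $X_j'\ge X_j^{1-1/k}$ by the weighted AM–GM inequality. Since $\ell\le k^2$, the event (6) implies
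$$\prod_jX'_j\ge k^{-k}e^{(1-1/k)(\ell+5k\log k)}\ge k^{2k}/\delta.$$
Markov's inequality and a union bound give probability at most $k^{3-2k}\delta\le\delta/2$. ∎

### C. Hiding two similar vertices

From now on, $\mathbb P$ is the law of $(A,B)$ under $\mathrm{CG}(\mathbf p,s)$. We let $c_x$ and $h_x$ be the degrees of $x$ in $A\cap B$ and $A\triangle B$, and we write $I_*(x)$ and $J_*(x)$ for the corresponding scores (2). Both scores are sums of independent bounded terms and have variance $O(\lambda_x)$. Moreover,
$$\mathbb EI_*(x)=\kappa\lambda_x,\qquad\mathbb Ee^{-\theta J_*(x)}=\prod_j\big(1-s^2p_{xj}\psi(\theta)\big).\tag{7}$$

Fix a $(\delta,t)$-honest estimator. For any two graphs $A,B$, let $f_v(A,B)$ be the probability that on input $(A,\pi(B))$, with $\pi$ uniform, it sends $v$ to $\pi(v)$. Both converses rest on the following change of measure.

**Lemma 3.** *Let $p_{\max}\le1/4$, let $u\ne v$, and let $0<\xi_x\le\zeta_x\le1$ for $x\in\{u,v\}$. Let $\widetilde{\mathbb P}$ have density proportional to $\xi_u^{c_u}\zeta_u^{h_u}\xi_v^{c_v}\zeta_v^{h_v}$ with respect to $\mathbb P$. Put*
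$$\Lambda=\prod_{x\in\{u,v\}}\Big(\frac{t^2(\xi_u+\xi_v)}{\xi_x}\Big)^{c_x}\Big(\frac{t(\zeta_u+\zeta_v)}{\zeta_x}\Big)^{h_x},\qquad\Delta=\sum_j\big(|p_{uj}-p_{vj}|+p_{vj}^2\big).$$
*Then for every $y>0$,*
$$\widetilde{\mathbb E}f_v\le\delta/y+\widetilde{\mathbb P}(\Lambda<y)+O(\Delta).$$

*Proof.* Call $A_eB_e\in\{00,10,01,11\}$ the *state* of a pair $e$. Put $a=s^2(\xi_u+\xi_v)$ and $b=s(1-s)(\zeta_u+\zeta_v)$. We define two laws $\mathsf R$ and $\mathsf Q$. In both, pairs disjoint from $\{u,v\}$ are generated as under $\mathbb P$, and $uv$ has state $00$. The pairs $uj,vj$ are generated independently for each $j\notin\{u,v\}$, as follows.

- Under $\mathsf R$, at most one of $uj,vj$ has a state other than $00$. For $x\in\{u,v\}$, the pair $xj$ has state $11$ with probability $p_{vj}s^2\xi_x$. It has each of the states $10$ and $01$ with probability $p_{vj}s(1-s)\zeta_x$.
- Under $\mathsf Q$, the union contains both $uj$ and $vj$ with probability $ap_{vj}$, and each of them alone with probability $bp_{vj}$. These edges are then placed as in Definition 1, with $t_e=t$.

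Under $\widetilde{\mathbb P}$ all pairs are independent. The nonzero states of $xj$ have the probabilities listed for $\mathsf R$, with $p_{vj}$ replaced by $p_{xj}(1+O(p_{xj}))$. The pair $uv$ has a nonzero state with probability $O(p_{uv})$, and $p_{uv}\le\Delta$. Coupling separately for each $j$ gives $d_{\rm TV}(\mathsf R,\widetilde{\mathbb P})=O(\Delta)$.

The law $\mathsf Q$ is $t$-symmetric. Let $\tau$ transpose $u$ and $v$, and let $\mathsf Q'$ be the law of $(A,\tau(B))$ under $\mathsf Q$. We have $\pi_*(B)=(\pi_*\tau)(\tau(B))$, and $\pi_*\tau$ is uniform. So under $\mathsf Q$ the estimator sends $v$ to $\pi_*(u)$ with probability $\mathbb E_{\mathsf Q'}f_v$. Honesty gives $\mathbb E_{\mathsf Q'}f_v\le\delta$.

We now compare $\mathsf Q'$ with $\mathsf R$. Under both, $uj$ and $vj$ have states $(00,00)$ with probability $1-(a+2b)p_{vj}$. Under $\mathsf Q'$, a given one of these pairs has state $11$, and the other $00$, with probability $at^2p_{vj}$. With $10$ or $01$ in place of $11$, the probability is $btp_{vj}$. Dividing by the probabilities under $\mathsf R$ shows that $\mathsf Q'=\Lambda\,\mathsf R$ on the support of $\mathsf R$. Hence
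$$\mathbb E_{\mathsf R}\big[f_v\mathbf 1(\Lambda\ge y)\big]\le\delta/y,$$
and the lemma follows from the total variation bound. ∎

To justify Remark 1, let $t=t_s$ and $q=s(2-s)$. Let the parent contain both $uj$ and $vj$ with probability $p_{vj}a/q^2$, and each of them alone with probability
$$p_{vj}\Big(\frac bq-\frac{a(1-q)}{q^2}\Big)=p_{vj}\big(t(\zeta_u+\zeta_v)-t^2(\xi_u+\xi_v)\big)\ge0.$$
These three probabilities sum to at most $4p_{vj}\le1$. A parent edge enters the union with probability $q$, so subsampling this random parent gives exactly $\mathsf Q$.

We need one more fact. Fix $\xi,\zeta\in(0,1]$, and let $g_x$ be $\xi^{c_x}\zeta^{h_x}$ divided by its mean. For $x\ne x'$, the variables $g_x$ and $g_{x'}$ share only the factor $\omega\in(0,1]$ that comes from the pair $xx'$. Therefore
$$\mathbb E[g_xg_{x'}]=\mathbb E[\omega^2]/(\mathbb E\omega)^2\le(1-p_{\max})^{-2}=1+o(1).\tag{8}$$

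### D. Exact recovery

*Proof of Theorem 3(a).* Since $L\to\infty$, Lemma 1 shows that whp $U$ is $L$-rigid and $\mu$ is the restriction of $\pi_*$ to $\mathrm{core}_k(A\cap B)$. On this event $G_1$ and $G_2$ are $L$-rigid, and $c(x,y)\le L$ whenever $y\ne\pi_*(x)$.

We have $k=O(\sqrt{\log n})$ and $\lambda_v\ge(1+\epsilon)\log n$. Taking $z=\epsilon/(2+2\epsilon)$ in the Chernoff bound gives
$$\mathbb P(c_v<k)\le z^{-k}e^{-(1-z)\lambda_v}=o(1/n).$$
So whp $M=[n]$, every vertex is unrivaled, and $J=J_*$.

Choose $\theta>0$ with $(1+\epsilon)C_*\psi(\theta)>1+\gamma\theta/2$. Since $T=(\gamma+o(1))\log n$, (7) gives
$$\mathbb P(J_*(v)<T/2)\le e^{\theta T/2-\lambda_v\psi(\theta)}=o(1/n).$$
A union bound completes the proof. ∎

*Proof of Theorem 3(b).* Passing to a subsequence, assume that $nps^2/\log n\to C<C_*$. If $C<1$, we use the converse of [2]: when $nps^2\le\log n-\omega(1)$, every estimator equals $\pi_*$ with probability $o(1)$.

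So assume that $1\le C<C_*$. Then $\gamma>0$ and $C_*$ equals the infimum in its definition. Put $\rho=C/C_*$ and fix $\rho'\in(\rho,1)$. For all $\theta\ge0$ we have $C\psi(\theta)\le\rho(1+\gamma\theta/2)$.

The derivative $\psi'$ decreases continuously to zero. Let $\theta\ge0$ be the least value with $C\psi'(\theta)\le\rho\gamma/2$. Either $\theta=0$ or equality holds. In both cases,
$$2C\psi'(\theta)\le\rho\gamma,\qquad C\big(\psi(\theta)-\theta\psi'(\theta)\big)\le\rho.\tag{9}$$

Take $\xi=(2t^2)^\theta$ and $\zeta=(2t)^\theta$. By (7),
$$g_x=e^{-\theta J_*(x)}n^{C\psi(\theta)+o(1)}.$$
Under the law with density $g_x$, the score $J_*(x)$ has mean $(C\psi'(\theta)+o(1))\log n$ and variance $O(\log n)$. Tilting by a second factor $g_{x'}$ changes only one term of this sum, so the same estimates hold.

Let $f(A,B)$ be the conditional probability of exact recovery, so that $f\le f_v$. Apply Lemma 3 with $(\xi,\zeta)$ at both vertices and $y=n^{-\rho'\gamma}$. Here $\Lambda=e^{-J_*(u)-J_*(v)}$, $\Delta=o(1)$ and $\delta/y=o(1)$. By (9) and Chebyshev's inequality, $\widetilde{\mathbb P}(\Lambda<y)=o(1)$. Together with (8), this gives
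$$\max_{u\ne v}\mathbb E[g_ug_vf]=o(1).\tag{10}$$

It remains to remove the tilt. Let $\bar g_x=g_x\mathbf 1(g_x\le n^{\rho'})$ and $\Gamma=\frac1n\sum_x\bar g_x$. The second inequality in (9) and Chebyshev's inequality under the tilted law give $\mathbb E\bar g_x\to1$. By (8),
$$\mathbb E\Gamma^2\le n^{\rho'-1}+1+o(1).$$
So $\Gamma\to1$ in probability. By (10), $\mathbb E[\Gamma^2f]\le n^{\rho'-1}+o(1)$. Hence $\mathbb Ef=o(1)$. ∎

### E. Partial recovery

We need to know that few edges meet the complement of the core, even when the degrees are very unequal. The following lemma is proved in Appendix C.

**Lemma 4.** *Suppose that $p_{\max}=o(n^{-1/2})$ and $\lambda_{\min}\ge40k$. Then $(A,B)$ can be coupled with a random set $Z$ such that $\mathbb P(i\in Z)\le e^{-\lambda_i/16}$ for every $i$, and whp $[n]\setminus\mathrm{core}_k(A\cap B)\subseteq Z$.*

*Proof of Theorem 4(a).* Since $k=O(\sqrt\ell)$, Lemmas 1 and 4 both apply. On their events the rigidity check passes and $\mu$ has no errors. Also, if neither $v$ nor any $U$-neighbor of $v$ lies in $Z$, then $v$ is unrivaled and $I(v)=I_*(v)$. By the Cauchy–Schwarz inequality, the expected number of other vertices is at most
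$$\sum_j\mathbb E\big[\mathbf 1(j\in Z)(1+\deg_U(j))\big]\le\sum_je^{-\lambda_j/32}\big(2+\lambda_j/s^2\big)=o(n).$$
If $\kappa\lambda_v\ge(1+\epsilon)\ell$, then (7) and Chebyshev's inequality give $\mathbb P(I_*(v)<T)=O(1/\lambda_v)=o(1)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 4(b).* Let $V$ be the set of vertices $u$ in (3). Since $1/\delta\le n$, we have $\lambda_v=O(\log n)$. Thus $\Delta=o(1)$ uniformly over $u\in V$. Apply Lemma 3 with
$$\xi_v=\zeta_v=1,\qquad\xi_u=\frac{t^2}{1-t^2},\qquad\zeta_u=\frac t{1-t},\qquad y=\delta^{1-\epsilon/2}.$$
With these choices the factor of $\Lambda$ belonging to $u$ equals $1$, and $\Lambda=e^{-I_*(v)}$. The density of $\widetilde{\mathbb P}$ is $g_u=e^{-I_*(u)}/\mathbb Ee^{-I_*(u)}$.

This tilt changes only one term of $I_*(v)$. So under $\widetilde{\mathbb P}$, the score $I_*(v)$ has mean at most $(1-\epsilon)\ell+O(1)$ and variance $O(\ell)$. Hence $\widetilde{\mathbb P}(\Lambda<y)=o(1)$, and
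$$\max_{u\in V}\mathbb E[g_uf_v]=o(1).$$

Since $I_*(u)\ge0$, Jensen's inequality gives
$$\mathbb Eg_u^2\le1/\mathbb Ee^{-I_*(u)}\le e^{\kappa\lambda_u}=O(\delta^{-(1-\epsilon)}).$$
Let $\Gamma=\frac1{|V|}\sum_{u\in V}g_u$. It has mean $1$, and by (8) its variance is $O(\delta^\epsilon)+o(1)$. Therefore
$$\mathbb Ef_v\le\mathbb E[\Gamma f_v]+\mathbb E|\Gamma-1|=o(1).$$
Finally, by honesty, $v$ is matched wrongly with probability at most $\delta$. ∎

## V. Conclusion and discussion

The correctness of the $k$-core estimator can be certified from the two observed graphs, with no assumption on their parent. For exact recovery this is free at every subpolynomial level. For partial recovery it costs $\log(1/\delta)/\kappa$ common edges per vertex.

Several questions remain. Our estimators, including the rigidity check, take exponential time. Can the efficient algorithms of [9], [10] be made honest in polynomial time? Our estimators also abstain completely when an observed graph is not rigid, and it would be useful to abstain only near the symmetric part. Finally, the converse in Theorem 3 is proved only for Erdős–Rényi parents, and we have not optimized the constants in (1).

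## References

[1] M. Z. Rácz and A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. arXiv:2302.05407.

[2] D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

[3] Y. Wu, J. Xu, and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.

[4] J. Ding and H. Du. Matching recovery threshold for correlated random graphs. arXiv:2205.14650.

[5] H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077.

[6] D. Cullina, N. Kiyavash, P. Mittal, and H. V. Poor. Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment. arXiv:1809.03553.

[7] J. Gaudio, M. Z. Rácz, and A. Sridhar. Exact community recovery in correlated stochastic block models. arXiv:2203.15736.

[8] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

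[9] C. Mao, Y. Wu, J. Xu, and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

[10] J. Cheng, Z. Wang, and L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

[11] Y. Le, E. Bax, N. Barbieri, D. Garcia Soriano, J. Mehta, and J. Li. Validation of matching. arXiv:1411.0023.

[12] D. E. Fishkind et al. The phantom alignment strength conjecture. arXiv:2103.00624.

[13] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. arXiv:1401.2436.

[14] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17, 1989.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 1971.

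[16] V. Vovk and R. Wang. E-values: calibration, combination and applications. *Ann. Statist.*, 49, 2021.

[17] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

[18] T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.*, 20, 1983.

## Appendix A. Proof of Lemma 1

The first part follows the three-coloring argument of [1], [7]. Let $\sigma$ be a matching with $W=W(\sigma)$ of size $d\ge1$. Extending $\sigma$ by the identity on $[n]\setminus(W\cup\sigma(W))$ can only enlarge $F(U,\sigma)$. So at most $n^{2d}$ matchings need to be considered.

Suppose that $|F(U,\sigma)|>Ld$. The arcs $e\to\sigma(e)$ form disjoint paths and cycles, so some $m=\lceil Ld/3\rceil$ of them share no node. These arcs involve $2m$ distinct edges of $U$. Each tail $e$ is one of at most $dn$ pairs that meet $W$. For large $n$, the probability that $U$ is not $L$-rigid is thus at most
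$$\sum_{d\ge1}n^{2d}\binom{dn}{m}p_{\max}^{2m}\le\sum_{d\ge1}\Big(n^2\big(3e\,np_{\max}^2/L\big)^{L/3}\Big)^d=o(1),$$
because $L(2\alpha-1)/3>2$.

For the second part, take $\pi_*$ to be the identity. If $U$ is $L$-rigid and $(k-1)/2>L$, then (4) forces $W(\mu)=\emptyset$ for every $k$-core matching $\mu$. The largest one is then the identity on $\mathrm{core}_k(A\cap B)$. ∎

## Appendix B. Proof of Corollary 1

By Theorem 4(b) and Markov's inequality, it suffices to verify (3) for all but $o(n)$ of the vertices with $\kappa\lambda_v\le\ell$. For these vertices, $\lambda_v=O(\log n)$.

*Stochastic block models.* If $u$ and $v$ are in the same community, then $\sum_j|p_{uj}-p_{vj}|\le2p_{\max}$. The communities with at most $1+1/\delta$ members contain $o(n)$ vertices in total.

*Chung–Lu graphs.* We have $\lambda_v\ge s^2(w_v-1)$, so the relevant weights are $O(\log n)$. Also,
$$\sum_j|p_{uj}-p_{vj}|\le|w_u-w_v|+2p_{\max}.$$
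Split the range of relevant weights into $O(\log^2n)$ intervals of length $1/\log n$. The intervals containing at most $1+1/\delta$ weights account for $n^{o(1)}$ vertices.

*Geometric graphs.* Let $\phi$ be the angular radius of the connection cap, and let $N$ be $n$ times its normalized measure. Since $pN\ge1$, we have $N\ge\sqrt n$ for large $n$. By Chernoff bounds, whp the following hold for every $v$:

- The cap of radius $\phi$ around $x_v$ contains $(1+o(1))N$ points.
- The cap of radius $\phi/\log^2n$ around $x_v$ contains at least $N/(\log n)^{O(1)}>1+1/\delta$ points.
- The shell around $x_v$ between the radii $\phi(1\pm\log^{-2}n)$ contains $O(N/\log^2n)$ points.

If $x_u$ lies in the smaller cap, then $p_{uj}\ne p_{vj}$ only if $j\in\{u,v\}$ or $x_j$ lies in the shell. Hence $\sum_j|p_{uj}-p_{vj}|\le2p+O(\lambda_v/\log^2n)=o(1)$. ∎

## Appendix C. Proof of Lemma 4

Put $r_{ij}=s^2p_{ij}$. For each ordered pair, draw $N_{ij}\sim\mathrm{Poi}(r_{ij}/2)$ arcs from $i$ to $j$, independently. Since $1-e^{-r_{ij}}\le r_{ij}$, the underlying simple graph can be coupled to lie inside $A\cap B$. Since $n^2p_{\max}^4\to0$, whp every $N_{ij}$ is at most $3$.

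Repeatedly delete the vertex of smallest label that has fewer than $3k$ arcs to undeleted vertices. If every $N_{ij}\le3$, then the survivors lie in $\mathrm{core}_k(A\cap B)$.

We generate the arcs during this process, in the manner of Sellke [18]. Give each vertex $i$ an independent unit-rate Poisson process on $[0,\lambda_i/2]$, and reveal only its total number of points. When $j$ is deleted, assign to it, for each $i$, the leftmost unassigned subinterval of length $r_{ij}/2$. Let $N_{ij}$ be the number of points in that subinterval. When the deletions stop, treat the survivors in the same way, in order of label.

The number of arcs from $i$ to undeleted vertices is its number of unassigned points, so each deletion is determined by the counts revealed so far. Given these counts, the unassigned points are independent and uniform on the unassigned intervals. The $N_{ij}$ therefore have the required joint law.

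Let $Z$ be the set of vertices $i$ with fewer than $3k$ points in $(\lambda_i/4,\lambda_i/2]$. The events $\{i\in Z\}$ are independent. Since $\lambda_i\ge40k$,
$$\mathbb P(i\in Z)\le2^{3k}e^{-\lambda_i/8}\le e^{-\lambda_i/16}\le1/4.$$
By Hoeffding's inequality,
$$\mathbb P\Big(\sum_{j\in Z}r_{ij}>\lambda_i/2\Big)\le e^{-\lambda_i/(8p_{\max})}=o(1/n).$$

Suppose that none of these $n$ events occurs. As long as only vertices of $Z$ have been deleted, the assigned part of the interval of each vertex $i$ has length at most $\lambda_i/4$. A vertex outside $Z$ then has at least $3k$ unassigned points, and cannot be deleted next. By induction, every deleted vertex lies in $Z$. ∎
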